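# A sharp threshold for the convergence of multipliers in primal-dual dynamics with Hessian-driven damping and power-law mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularized primal-dual system of Sun, Guo, He and Guo for linearly constrained convex optimization in Hilbert spaces. It has viscous damping $\alpha t^{-q}$, time scaling $t^s$, Tikhonov parameter $ct^{-p}$ and constant Hessian-driven damping. We take the mass $m_0t^{-\mu}$ and assume $0\le\mu\le q+s$ and $0<p<1+q+s$. If a saddle point exists, the primal trajectory converges strongly to the minimal norm solution. We prove that the multiplier converges strongly on all such problems if and only if
$$3q+s-3\mu-|p-q|<2 .$$
At equality the multiplier is bounded but need not converge, and beyond it the multiplier can be unbounded. The counterexamples have a compact constraint operator and an objective with Hölder continuous gradient. For large $s$ the gradient can be taken Lipschitz continuous.

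**Keywords** Convex optimization · Primal-dual dynamics · Hessian-driven damping · Variable mass · Lower bounds

## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$
where $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f$ is convex and continuously differentiable, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. Its regularized Lagrangian is
$$\mathcal L_t(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac{c}{2t^p}\big(\|x\|^2-\|\lambda\|^2\big),$$
and $(x_t,\lambda_t)$ denotes the saddle point of $\mathcal L_t$.

Inertial primal-dual dynamics for (1) go back to Zeng et al. [13]. Battahi et al. [2] regularized both variables and obtained strong convergence to the minimal norm primal-dual solution. Zhu et al. [14] extended this to
$$\ddot x+\frac{\alpha}{t^q}\dot x+t^s\nabla_x\mathcal L_t(x,\lambda)=0,\qquad \dot\lambda=t^{q+s}\nabla_\lambda\mathcal L_t(x+\theta t^q\dot x,\lambda),$$
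for $p<1-q$ and $p-q-1<s<1-3q$. Sufficient conditions are also known for related systems with explicit [11] or implicit [7] Hessian damping.

Sun et al. [10] added a variable mass and Hessian-driven damping:
$$\begin{cases} m(t)\ddot x+\dfrac{\alpha}{t^q}\dot x+\gamma\dfrac{d}{dt}\nabla_x\mathcal L_t(x,\lambda)+t^s\nabla_x\mathcal L_t(x,\lambda)=0,\\[2mm] \dot\lambda=(\alpha-1)(t^{q+s}-\gamma qt^{q-1})\nabla_\lambda\mathcal L_t(x+\theta(t)\dot x,\lambda),\end{cases}\tag{2}$$
where
$$\theta(t)=\frac{mt^{2q+s}+\gamma t^q-2\gamma qmt^{2q-1}-\gamma\dot mt^{2q}}{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})}.$$
For sufficiently regular masses with $\gamma t^{-q-s}\le m(t)\le k_1t^{-q}$, they prove strong convergence of $(x,\lambda)$ when
$$p<1-q,\qquad 4q+s+p<2,\qquad 3q+s-p<1. \tag{3}$$
They deduce it from the estimate
$$\|(x-x_t,\lambda-\lambda_t)\|^2=O\Big(m\,t^{\max\{q,\,p-q-s\}}\big(t^{3q+s+p-2}+t^{2q+s-p-1}\big)\Big). \tag{4}$$

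Both [10] and [14] bound the time scaling from above. We determine how far this restriction can be relaxed for (2). Let $m(t)=m_0t^{-\mu}$ with $0\le\mu\le q+s$, let $0<p<1+q+s$, and put
$$\beta=\tfrac12\big(3q+s-3\mu-|p-q|\big)-1 .$$
For problems with a saddle point, our contributions are the following.

1. We prove $\|x-x_t\|=O(t^{q-\mu-1}+t^{p-q-s-1})$. The same bound holds for $\|\lambda-\lambda_t\|$ with the additional term $t^\beta$. Thus (3) can be replaced by $\beta<0$.
2. We construct problems on which the multiplier does not converge if $\beta=0$ and is unbounded if $\beta>0$. The term $t^\beta$ is attained up to a constant, along a sequence of times, whenever $|p-q|<q+s-\mu$ and $\beta<p$. So some bound on $s$ is necessary, and a lighter mass enlarges the admissible range.
3. The threshold is not monotone in $p$. The reason is that the Hessian-driven damping dominates the viscous damping when $p<q$. In this regime our estimate from the energy of [10] misses the true rate by the factor $t^{q-p}$, and a different argument is needed.

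The examples prescribe a trajectory and recover the objective by convex interpolation [1, 12]. This strategy has produced cycles [4] and spirals [8] for the heavy-ball method. The argument for $p<q$ compares the trajectory with its own terminal point, an idea used for small-gradient methods in [5, 9].

Section 2 contains a change of time and three lemmas. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2 Preliminaries

The following assumption holds throughout.

**Assumption 2.1.** We have $\alpha>1$, $0<q<1$, $\gamma,c,s,m_0>0$, $0<p<1+q+s$, and $m(t)=m_0t^{-\mu}$ with $0\le\mu\le q+s$. The set $\Omega=\{(x,\lambda):\nabla f(x)+A^*\lambda=0,\ Ax=b\}$ is nonempty.

This covers every power-law mass admitted in [10], as well as the constant mass. Let $z^*=(x^*,\lambda^*)=\operatorname{Proj}_\Omega0$. A *solution* is a pair $(x,\lambda)$ on some interval $[t_0,\infty)$ such that $x,\dot x,\lambda,\nabla f(x)$ are locally absolutely continuous and (2) holds almost everywhere.

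For large $t$ we use the time
$$\tau=\frac{t^{1+q+s}}{1+q+s}-\gamma t^q .$$
A prime denotes $d/d\tau$, and $z_\tau=(x_\tau,\lambda_\tau)$ is the saddle point of $\mathcal L_{t(\tau)}$. Put
$$\kappa=\alpha-1,\quad \epsilon=ct^{-p},\quad \delta=\tfrac{d}{dt}(mt^q),\quad\bar\alpha=\alpha-\delta,$$
$$M=mt^q\dot\tau,\quad \Gamma=\gamma t^q,\quad \Theta=M+(1-\delta)\Gamma,\quad M_1=M+\bar\alpha\Gamma .$$
Then $\Theta$ is the numerator of $\theta$. With $g=\nabla f(x)+A^*\lambda+\epsilon x$, system (2) becomes
$$w=Mx'+\Gamma g,\qquad w'=-\bar\alpha x'-g, \tag{5}$$
$$\lambda'=\kappa(Ax-b-\epsilon\lambda)+\Theta Ax'. \tag{6}$$
Eliminating $w$ turns (5) into
$$\Gamma g'+(1+\Gamma')g=-Mx''-(\bar\alpha+M')x'. \tag{7}$$
The inner product of the two equations in (5) gives
$$\langle g,x'\rangle=-H'-\mathcal R,\qquad H=\frac{\|w\|^2}{2M_1},\qquad \mathcal R=\frac{\bar\alpha M\|x'\|^2+\Gamma\|g\|^2+M_1'H}{M_1}. \tag{8}$$

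The symbols $\lesssim$ and $\asymp$ denote bounds up to constants for large times. A positive smooth function $k$ is *regular* if it is comparable to a power of $t$ and $k^{(j)}=O(k/\tau^j)$ for all $j$. The functions $\epsilon,\bar\alpha,M,\Gamma,\Theta,M_1$ are regular. Moreover $\delta\to0$, and $\Theta$ and $M_1$ are eventually increasing. Define
$$\Lambda=M+\frac1\epsilon,\qquad a=\frac{M}{1+\epsilon\Gamma},\qquad Q=a\sqrt{\frac\epsilon M}.$$
When $Q$ is large, $a$ is the decay time of an oscillation of frequency $\sqrt{\epsilon/M}$, and $Q$ is its quality factor. We have
$$\Gamma\lesssim M,\quad \frac M\tau\asymp t^{q-\mu-1},\quad \frac1{\epsilon\tau}\asymp t^{p-q-s-1},\quad Q^2\asymp t^{q+s-\mu-|p-q|},\quad \frac{QM}\tau\asymp t^\beta. \tag{9}$$
In particular $\Lambda/\tau$ decays polynomially. Hence regular functions vary by a factor $1+o(1)$ on intervals of length $O(\Lambda)$.

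**Lemma 2.1.** We have $z_\tau\to z^*$ and $\|z_\tau\|\le\|z^*\|$. The path $z_\tau$ is locally Lipschitz, with $\|z_\tau'\|\le|\epsilon'|\,\|z^*\|/\epsilon\lesssim1/\tau$ almost everywhere.

This is standard; see [3, Theorem 23.44] and [7, Lemma 2.1].

**Lemma 2.2.** Let $l,\Psi$ be positive $C^1$ functions with $l'\to0$ and $|\Psi'|\le\Psi/(2l)$. Let $y\ge0$ be locally absolutely continuous with $y'\le-y/l+F$, where $F\ge0$. If $\int_{T-l(T)}^TF\le\Psi(T)$ for all large $T$, then $y\le4\Psi$ for large $\tau$.

*Proof.* Put $T_-=T-l(T)$. Then $y(T)\le e^{-1+o(1)}y(T_-)+\Psi(T)$ and $\Psi(T_-)\le e^{1/2+o(1)}\Psi(T)$. Hence $(y/\Psi)(T)\le\frac23(y/\Psi)(T_-)+1$ for large $T$, and so $\limsup y/\Psi\le3$. ∎

The next lemma is a form of the extension theorems in [1, 12].

**Lemma 2.3.** Let $r\ge2$ and $c_0>0$. Suppose that a family $(x_i,G_i,f_i)$ in $\mathcal X\times\mathcal X\times\mathbb R$ satisfies
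$$f_j-f_i-\langle G_i,x_j-x_i\rangle\ge c_0\|G_j-G_i\|^r\quad\text{for all }i,j.$$
Then there is a convex $f:\mathcal X\to\mathbb R$ with $\frac1{r-1}$-Hölder continuous gradient such that $\nabla f(x_i)=G_i$ for all $i$.

*Proof.* Let $\varphi(y)=\sup_i\{\langle x_i,y\rangle-f_i+c_0\|y-G_i\|^r\}$. By hypothesis $\varphi(G_j)=\langle x_j,G_j\rangle-f_j$, so $x_j\in\partial\varphi(G_j)$. Clarkson's inequality gives
$$\varphi\Big(\frac{y+\tilde y}2\Big)\le\frac{\varphi(y)+\varphi(\tilde y)}2-c_02^{-r}\|y-\tilde y\|^r.$$
Therefore $\langle x-\tilde x,y-\tilde y\rangle\ge c_02^{2-r}\|y-\tilde y\|^r$ whenever $x\in\partial\varphi(y)$ and $\tilde x\in\partial\varphi(\tilde y)$. The conjugate $f=\varphi^*$ is finite because $\varphi$ is supercoercive. Its subdifferential $(\partial\varphi)^{-1}$ is single-valued and Hölder continuous by the last inequality. ∎

## 3 Strong convergence of the trajectory and convergence rates

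Let $(x,\lambda)$ be a solution of (2), and fix a large $T$. For $\tau\le T$ put $\xi=x-x_T$, $\ell=\lambda-\lambda_T$, $d=\epsilon-\epsilon(T)$ and
$$U=f(x)-f(x_T)-\langle\nabla f(x_T),\xi\rangle+\frac\epsilon2\|\xi\|^2 .$$
We first use the energy of [10], with its reference point frozen at time $T$:
$$\mathcal E=\Theta\big(U+d\langle x_T,\xi\rangle\big)+\frac12\|\kappa\xi+w\|^2+\frac{\kappa(1-\delta)}2\|\xi\|^2+\frac12\|\ell\|^2 .$$
All constants below are independent of $T$. Coefficients outside integrals, in estimates at time $T$, are evaluated at $T$.

**Proposition 3.1.** We have $\|x(T)-x_T\|\lesssim\Lambda/T$ and
$$\|w(T)\|^2+\|\lambda(T)-\lambda_T\|^2+\int_{T-\Lambda}^T\big(\Gamma\|g\|^2+\epsilon\|\lambda-\lambda_T\|^2\big)\lesssim\frac{\epsilon\Lambda^3}{T^2}. \tag{10}$$

*Proof.* Let $\nabla U=\nabla f(x)-\nabla f(x_T)+\epsilon\xi$. The optimality conditions for $z_T$, together with (5) and (6), give
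$$g=\nabla U+A^*\ell+dx_T,\qquad (\kappa\xi+w)'=-(1-\delta)x'-g,$$
$$\ell'=\kappa(A\xi-\epsilon\ell-d\lambda_T)+\Theta Ax'.$$
On differentiating $\mathcal E$, all terms containing $A$ cancel:
$$\begin{aligned}\mathcal E'={}&\Theta'U+\tfrac12(\Theta\epsilon'-\kappa\delta')\|\xi\|^2-\kappa\langle\nabla U,\xi\rangle-(1-\delta)M\|x'\|^2-\Gamma\|g\|^2-\kappa\epsilon\|\ell\|^2\\&+\big((\Theta d)'-\kappa d\big)\langle x_T,\xi\rangle-\kappa d\langle\lambda_T,\ell\rangle .\end{aligned}$$
Put
$$\mathcal D=U+M\|x'\|^2+\Gamma\|g\|^2+\epsilon\|\ell\|^2,\qquad \mathcal S=\frac{d^2}\epsilon+\frac{\epsilon M^2}{\tau^2}.$$
We have $\langle\nabla U,\xi\rangle\ge U\ge\frac\epsilon2\|\xi\|^2$, $\Theta'\to0$, $\epsilon'<0$, $\delta'=o(\epsilon)$ and $|(\Theta d)'|\lesssim d+\epsilon M/\tau$. Young's inequality therefore gives $\mathcal E'\le-2c_1\mathcal D+C\mathcal S$ with $c_1>0$. Since $\Gamma\lesssim M$, we also have $\mathcal E\lesssim\Lambda(\mathcal D+\mathcal S)$. Thus, for some $c_2>0$ and a fixed $\tau_1$,
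$$\mathcal E'+\frac{c_2}\Lambda\mathcal E+c_1\mathcal D\le C\mathcal S\quad\text{on }[\tau_1,T].$$

Multiply by $\exp(-c_2\int_\tau^T1/\Lambda)$ and integrate. By Lemma 2.1, $\mathcal E(\tau_1)$ is bounded in $T$. The initial term and the integral of the source over $[\tau_1,T/2]$ are therefore smaller than every power of $T$. On $[T/2,T]$ we have $d\lesssim\epsilon(T-\tau)/T$. It follows that
$$\mathcal E(T)+\int_{T-\Lambda}^T\mathcal D\lesssim\frac{\epsilon\Lambda^3}{T^2}.$$
Finally $d(T)=0$, so $\mathcal E(T)\gtrsim\epsilon\Lambda\|\xi(T)\|^2+\|w(T)\|^2+\|\ell(T)\|^2$. ∎

For $p<q$, the bound (10) allows all the energy available on an interval of length $M$ to reach the multiplier at once. We now show that convexity prevents this.

**Proposition 3.2.** If $p<q$, then $\|\lambda(T)-\lambda_T\|\lesssim(1+Q)M/T$.

*Proof.* Here $\epsilon\Gamma\to\infty$, so $\epsilon M\to\infty$, $\Lambda\asymp M$ and $a/\Gamma\asymp Q^2$.

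**Step 1: splitting the multiplier.** Put $J=\epsilon-1/\Theta\sim\epsilon$ and $\rho=\kappa J/\Theta\asymp\epsilon/M$. Define $\bar\lambda$ and $\tilde\lambda$ by
$$Ax-b=\frac\lambda\Theta+J\bar\lambda,\qquad\tilde\lambda=\lambda-\bar\lambda .$$
Then (6) and the derivative of the first identity give
$$Ax'=\frac{\lambda'}\Theta+\rho\tilde\lambda,\qquad (J\bar\lambda)'=\rho\tilde\lambda-\Big(\frac1\Theta\Big)'\lambda. \tag{11}$$
By (10), $\|\lambda\|\lesssim\epsilon M$, so the last term is $O(\epsilon/\tau)$. With Lemma 2.1 this yields
$$\|\bar\lambda-\lambda_\tau\|'\le-\frac\kappa{2\Theta}\|\bar\lambda-\lambda_\tau\|+\frac CM\|\lambda-\lambda_\tau\|+\frac C\tau .$$
By (10), the mean of $\|\lambda-\lambda_\tau\|$ over an interval of length $\asymp M$ is $O(M/\tau)$. Lemma 2.2 gives the first of the following estimates, and the other two then follow from (11) and (10):
$$\|\bar\lambda-\lambda_\tau\|\lesssim\frac M\tau,\qquad \rho\tilde\lambda=J\bar\lambda'+O\Big(\frac\epsilon\tau\Big),\qquad \frac1M\int_I\Big(\frac\Gamma M\|g\|^2+\rho\|\tilde\lambda\|^2\Big)\lesssim\Pi. \tag{12}$$
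Here $I=[T-M(T),T]$ and $\Pi=\epsilon M/T^2$.

**Step 2: comparison with the terminal point.** Let $\Delta=L\,(a+\Gamma)(T)$, where $L\ge1$ will be fixed later. Until then, constants do not depend on $L$. On $I$ put
$$u=T-\tau+\Delta,\qquad X=x-x(T),\qquad Z=(X,\bar\lambda-\bar\lambda(T)).$$
By convexity,
$$B(\tau):=\int_\tau^T\langle\nabla f(x)-\nabla f(x(\tau)),x'\rangle\ge0 .$$
Insert $\nabla f(x)=g-\epsilon x-A^*\lambda$ and use (8) and (11). This gives $B=B_1+B_2+B_3+B_4$, where
$$\begin{aligned}
B_1&=-\int_\tau^T\Theta^{-1}\langle\lambda-\lambda(\tau),\lambda'\rangle,\\
B_2&=-\int_\tau^T\langle\epsilon x-\epsilon(\tau)x(\tau),x'\rangle-\int_\tau^T\langle\bar\lambda-\bar\lambda(\tau),\rho\tilde\lambda\rangle,\\
B_3&=-\int_\tau^T\rho\langle\tilde\lambda-\tilde\lambda(\tau),\tilde\lambda\rangle,\\
B_4&=H(\tau)-H(T)-\int_\tau^T\mathcal R+\langle g(\tau),X(\tau)\rangle .
\end{aligned}$$
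We integrate each term against $u^{-2}$ over $I$. We use the identity
$$\int_I\frac1{u^2}\Big(\int_\tau^TF\Big)d\tau=\int_I\Big(\frac1u-\frac1{\Delta+M(T)}\Big)F \tag{13}$$
and the notation
$$N_x=\int_I\frac{\epsilon\|X\|^2}{u^2},\qquad N_g=\int_I\frac{\Gamma\|g\|^2}{Mu},\qquad N_w=\int_I\frac{\|w\|^2}{Mu^2}.$$

(i) Since $\Theta$ is increasing, integration by parts gives $B_1\le0$.

(ii) The functions $x$ and $\bar\lambda$ are bounded. Integration by parts and the middle estimate in (12) give
$$B_2\le-\frac\epsilon3\|Z(\tau)\|^2+\frac{C\epsilon}T\Big(u\|Z(\tau)\|+\int_\tau^T\|Z\|\Big).$$
By (13) and Young's inequality, $\int_IB_2/u^2\le-\frac14N_x+C\Pi$.

(iii) We have
$$B_3\le-\frac12\int_\tau^T\rho\|\tilde\lambda\|^2+\frac12\|\tilde\lambda(\tau)\|^2\int_\tau^T\rho,\qquad \int_\tau^T\rho\le\rho(\tau)\Big(u-\Delta+\frac{Cu^2}T\Big).$$
After (13) is applied, the two terms with weight $1/u$ cancel exactly. With (12) we obtain
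$$\int_I\frac{B_3}{u^2}\le-\frac\Delta2\int_I\frac{\rho\|\tilde\lambda\|^2}{u^2}+C\Pi .$$

(iv) The choice of $\Delta$ gives
$$\frac\Gamma\Delta\le\frac1L,\qquad \frac M{\epsilon\Gamma\Delta}\le\frac2L,\qquad \frac1\Delta\sqrt{\frac M\epsilon}\le\frac1L .$$
Hence $\int_I\|g\|\|X\|/u^2\le CL^{-1/2}\sqrt{N_gN_x}$ by the Cauchy–Schwarz inequality.

To estimate $N_w$, write $\|w\|^2/M=\langle w,X'\rangle+\frac\Gamma M\langle w,g\rangle$ and integrate the first term by parts. The boundary term vanishes at $T$. At the other end it is $O(\sqrt{\epsilon M}/T^2)=O(\Pi)$, by Proposition 3.1 and Lemma 2.1. Since $\|w'\|\lesssim\|g\|+\|w\|/M$, we get
$$N_w\lesssim\Pi+L^{-1/2}\sqrt{N_gN_x}+\big((\epsilon M)^{-1/2}+L^{-1}\big)\sqrt{N_wN_x}+L^{-1/2}\sqrt{N_wN_g}.$$
So $N_w\le C\Pi+CL^{-1/2}(N_g+N_x)$ for large $T$. Since $\mathcal R\ge\Gamma\|g\|^2/M_1$, it follows from (12) and (13) that, for some $c_3>0$,
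$$\int_I\frac{B_4}{u^2}\le-\frac{M\,H(T)}{\Delta(\Delta+M)}-c_3N_g+C\Pi+CL^{-1/2}(N_g+N_x).$$

Add (i)–(iv), use $B\ge0$, and fix $L$ so large that the last term is absorbed. Now $\Delta\lesssim M$. Let $I'\subset I$ be the interval of length $\min\{\Gamma,M\}\asymp\Gamma$ ending at $T$. On $I'$ we have $u\le2\Delta$, and therefore
$$H(T)+\int_{I'}\Big(\frac\Gamma M\|g\|^2+\rho\|\tilde\lambda\|^2\Big)\lesssim\Delta\Pi. \tag{14}$$

**Step 3: a pointwise bound.** Put $P=M\|x'\|^2+\Gamma\rho\|\tilde\lambda\|^2$. Since (14) holds for all large $T$, we have $\|w\|^2/M\lesssim\Delta\Pi$ throughout $I'$. Together with $Mx'=w-\Gamma g$ and (14), this gives $\int_{I'}P/\Gamma\lesssim\Delta\Pi$.

Monotonicity of $\nabla f$ gives $\langle(\nabla f(x))',x'\rangle\ge0$ almost everywhere. By (11) and (12),
$$\langle g',x'\rangle\ge\langle(\epsilon x)',x'\rangle+\langle\bar\lambda',\rho\tilde\lambda\rangle+\rho\langle\tilde\lambda',\tilde\lambda\rangle\ge\rho\langle\tilde\lambda',\tilde\lambda\rangle-\frac{C\epsilon}{\tau^2}.$$
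Taking the inner product of (7) with $x'$, we conclude that
$$P'\le C\Big(\frac P\Gamma+\frac\Gamma M\|g\|^2+\frac{\epsilon\Gamma}{\tau^2}\Big).$$
The value $P(T)$ is at most the mean of $P$ on $I'$ plus the integral of this right-hand side over $I'$. Hence $P(T)\lesssim\Delta\Pi$, and
$$\|\tilde\lambda(T)\|^2\lesssim\frac{\Delta\Pi}{\Gamma\rho}\asymp(1+Q^2)\frac{M^2}{T^2}.$$
The first estimate in (12) completes the proof. ∎

**Theorem 3.1.** Under Assumption 2.1, every solution of (2) satisfies
$$\|x(t)-x_t\|=O\big(t^{q-\mu-1}+t^{p-q-s-1}\big),$$
$$\|\lambda(t)-\lambda_t\|=O\big(t^\beta+t^{q-\mu-1}+t^{p-q-s-1}\big).$$
In particular, $x(t)\to x^*$ strongly. If $\beta\le0$, then $\lambda$ is bounded. If $\beta<0$, then $\lambda(t)\to\lambda^*$ strongly.

*Proof.* The primal estimate follows from Proposition 3.1 and (9). If $p\ge q$, then $Q\asymp\sqrt{\epsilon M}$, so $\sqrt{\epsilon\Lambda^3}\lesssim QM+1/\epsilon$ and the dual estimate follows from (10). If $p<q$, it follows from Proposition 3.2. Lemma 2.1 gives the remaining statements. ∎

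**Remark 3.1.** Under (3), the square of each term in Theorem 3.1 is smaller than the bound (4) by a positive power of $t$.

## 4 Examples with non-convergent multipliers

In this section $Q\to\infty$, that is, $|p-q|<q+s-\mu$. By (9), this is automatic when $\beta\ge0$. The definition of $Q$ gives $\Gamma/a\le Q^{-2}$ and $\epsilon a\ge Q^2$.

The trajectory will have three orthogonal parts:

- A scalar constrained coordinate brakes near the times $T_k=2^k$, which releases energy.
- A spiral stores this energy and raises its frequency near $T_k$.
- A short pulse in a weakly constrained direction passes a fixed fraction of the energy to the multiplier.

Only large $k$ are used. A subscript $k$ on a coefficient denotes its value at $T_k$.

Call a positive smooth function $h$ *slow* if $h^{(j)}=O(h/a^j)$ for all $j$. Regular functions are slow, and so are sums, products and powers of slow functions. Let $v$ be either $\epsilon$ or
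$$v^\sharp=\epsilon+\frac Ma\sum_k\operatorname{sech}\Big(\int_{T_k}^\tau\frac1a\Big).$$
Since $\int_{T_k}^{T_{k+1}}1/a\to\infty$, in both cases $v$ is slow and
$$\epsilon\le v\lesssim\frac Ma,\qquad\int_{T/2}^T(v-\epsilon)\lesssim M(T),\qquad\int_T^\infty\frac v\tau\lesssim\epsilon(T)+\frac{M(T)}T. \tag{15}$$
The last estimate follows from the second by dyadic summation. Moreover $v^\sharp(T_k)\asymp M_k/a_k$.

**Proposition 4.1.** Suppose that $Q\to\infty$, and put $W=\frac a\tau\sqrt{\epsilon Mv}$. Let $\omega$ be a regular function such that, for some $\varsigma>0$,
$$\sqrt{\epsilon/M}=o(\omega),\qquad\omega\le\frac\epsilon{1+\epsilon\Gamma},\qquad W\omega=O(t^{-\varsigma}). \tag{16}$$
Let $I_k=[T_k,T_k+1/\omega_k]$. Then there are a problem (1) with $\Omega\neq\emptyset$, compact $A$ and Hölder continuous $\nabla f$, and a smooth solution of (2) defined for large $t$, such that
$$\max_{I_k}\|\lambda-\lambda(T_k)\|\gtrsim W_k\sqrt{\omega_k/\epsilon_k}. \tag{17}$$
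If $v=\epsilon$ and $M\omega^2$ is bounded, then $\nabla f$ can be taken Lipschitz continuous.

*Proof.* Let $\mathcal X=\mathbb R\times L^2(\mathbb R)\times\ell^2$, $\mathcal Y=\mathbb R\times\ell^2$, $b=0$ and
$$A(\chi,y,\zeta)=\big(\chi,(\sigma_k\zeta_k)_k\big),\qquad\sigma_k=\sqrt{\epsilon_k\omega_k}\to0 .$$
We construct curves $x=(\chi,y,\zeta)$, $g=(g_\chi,g_y,g_\zeta)$ and $\lambda=(\lambda^0,(\lambda^k)_k)$ that satisfy the linear equations (5) and (6). We then show that
$$G=(G_\chi,G_y,G_\zeta):=g-\epsilon x-A^*\lambda$$
is the gradient of a convex function along $x$.

We use a small constant $\eta$, chosen first, and then small constants $\eta_1,\eta_2$. In Steps 1–4, constants do not depend on these three numbers, except that $C_\eta$ may depend on $\eta$. The starting time may depend on all of them.

**Step 1: the braking coordinate.** Let $(\lambda^0)'=-v/\tau$ and $\lambda^0\le-C_0$, with $C_0$ large. By (15), $\lambda^0$ has a finite limit. Let $\chi$ solve (6), that is,
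$$\Theta\chi'+\kappa\chi=(\lambda^0)'+\kappa\epsilon\lambda^0. \tag{18}$$
Lemma 2.2 and (15) give $\chi=O(\epsilon)$. Differentiating (18), we find that $n=\chi'-\epsilon'\lambda^0$ satisfies
$$\Theta n'+(\kappa+\Theta')n=O\big(\epsilon(1+v)/\tau\big)$$
for large $\tau$, with a constant independent of $C_0$. By Lemma 2.2 and (15), $|n|\le C\epsilon/\tau$ eventually, with $C$ independent of $C_0$. Since $\epsilon'\lambda^0\gtrsim C_0\epsilon/\tau$, we can fix $C_0$ so that $\chi'\asymp\epsilon/\tau$.

The first two derivatives of (18) now give $M|\chi''|\lesssim v/\tau$ and $M|\chi'''|\lesssim v/(a\tau)$. Let $g_\chi$ solve (7) with $x=\chi$. Since $\Gamma=o(a)$, Lemma 2.2 applies to (7) and to its derivative. It gives $g_\chi=O(v/\tau)$ and $g_\chi'=O(v/(a\tau))$. Also $(\epsilon\chi)'=O(\epsilon^2/\tau)=o(v/\tau)$. Therefore
$$\chi'\asymp\frac\epsilon\tau,\qquad G_\chi'\sim\frac v\tau. \tag{19}$$

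**Step 2: the spiral.** Put
$$N=M-\bar\alpha\Gamma,\qquad M_*=\frac N{1-N(\Gamma/N)'}\sim M,\qquad\Gamma_*=\frac{\Gamma M_*}N\sim\Gamma .$$
For any smooth curve $h$, the formulas
$$x=h+\Gamma_*h',\qquad w=M_*h',\qquad g=-w'-\bar\alpha x' \tag{20}$$
solve (5). Indeed, $x=h+\Gamma w/N$ gives $Nx'=w+\Gamma w'$, which is equivalent to $Mx'+\Gamma g=w$.

Let $0\le\vartheta\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define the frequency
$$\nu=\sqrt{\frac\epsilon{\eta M}}+\sum_k\frac{\vartheta((\tau-T_k)/a_k)}{\eta\sqrt{(\tau-T_k)^2+(\eta^3\omega_k)^{-2}}}.$$
For large $\tau$ it satisfies
$$\epsilon\le\eta M\nu^2,\qquad a\nu\ge\eta^{-2},\qquad\nu\le2\eta^2\omega,\qquad|\nu^{(j)}|\le C\eta\nu^{j+1}\quad(1\le j\le3), \tag{21}$$
and $\nu\ge\eta^2\omega/2$ on $I_k$. The derivative bound is a direct computation where the cutoff is constant. Where it is not, the $j$-th derivative of the sum is $O(\eta^{-1}a^{-j-1})=o(\nu^{j+1})$, because $a\nu\to\infty$.

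Call an interval $I$ *short* if $\int_I1/a\le\eta^2$. We have $\Gamma\epsilon a/M\le1$ and $\Gamma\omega\le1$. The square of the $k$-th summand of $\nu$ has integral at most $\pi\eta\omega_k$. Hence
$$\int_I\Big(\frac1a+\Gamma\nu^2\Big)\le C\eta\quad\text{for short }I. \tag{22}$$

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi'\|_{L^2}=1$, and write $\psi^{(j)}_\phi=\psi^{(j)}(\cdot-\phi)$. Put
$$V=\frac{\eta_1W}M,\qquad K=MV^2=\frac{\eta_1^2\epsilon a^2v}{\tau^2},\qquad\phi'=\nu .$$
Define $y$ and $g_y$ by (20) with $h=(V/\nu)\psi_\phi$. Since $V$ is slow, (21) gives $h^{(j)}=V\nu^{j-1}\big((-1)^j\psi_\phi^{(j)}+O(\eta)\big)$ in $L^2$ for $j\le3$. Using also $\Gamma\nu\le2\eta^2$, we obtain
$$\begin{aligned}y&=\frac V\nu\big(\psi_\phi+O(\eta)\big),& y'&=-V\big(\psi'_\phi+O(\eta)\big),\\ G_y&=-MV\nu\big(\psi''_\phi+O(\eta)\big),\quad& G_y'&=MV\nu^2\big(\psi'''_\phi+O(\eta)\big).\end{aligned} \tag{23}$$
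Both $y$ and $G_y$ are supported in $[\phi,\phi+1]$. Apply (8) to this component and put $\hat H=H+\frac\epsilon2\|y\|^2$. Then
$$\langle G_y,y'\rangle=-\hat H'+O\Big(K\big(\tfrac1a+\Gamma\nu^2\big)\Big),\quad\hat H=K\big(\tfrac12+O(\eta)\big),\quad\langle G_y,y\rangle=K\big(1+O(\eta)\big). \tag{24}$$

**Step 3: the pulses.** Define $\zeta_k$ and the $k$-th component of $g_\zeta$ by (20) with
$$h_k(\tau)=\eta_2\frac{V_k}{\omega_k}\psi\big(\omega_k(\tau-T_k)\big).$$
They are supported in $I_k$, and $|\zeta_k^{(j)}|\lesssim\eta_2V_k\omega_k^{j-1}$ for $j\le2$. Let $\lambda^k$ vanish before $T_k$ and solve (6), that is,
$$(\lambda^k)'+\kappa\epsilon\lambda^k=\sigma_k(\kappa\zeta_k+\Theta\zeta_k'). \tag{25}$$
The vector $\Xi=(\sigma_k\lambda^k)_k$ satisfies $\Xi'+\kappa\epsilon\Xi=F$, where
$$\|F\|\le C_\eta\eta_2\epsilon MV\nu,\qquad\|F'\|\le C_\eta\eta_2\epsilon MV\nu^2 .$$
The logarithmic derivatives of $MV\nu$ and $MV\nu^2$ are $O(\eta\nu)$, so their absolute values are at most $\kappa\epsilon/2$ for small $\eta$. Apply Lemma 2.2 with $l=1/(\kappa\epsilon)$ to $\|\Xi\|$ and then to $\|\Xi'\|$. Estimating the other terms of $G_\zeta=g_\zeta-\epsilon\zeta-\Xi$ directly, we get
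$$\|\zeta'\|\le C\eta_2V,\qquad\|G_\zeta\|\le C_\eta\eta_2MV\nu,\qquad\|G_\zeta'\|\le C_\eta\eta_2MV\nu^2. \tag{26}$$
Since $|\lambda^k|$ does not increase after $I_k$, the $k$-th component of $G_\zeta$ is bounded by $C_\eta\eta_2M_kV_k\omega_k$ at all times.

**Step 4: convexity.** Take large $\tau_1,\tau_2$ in either order. Let $I$ be the interval between them, let $u=\phi(\tau_2)-\phi(\tau_1)$, and put
$$D=\int_{\tau_1}^{\tau_2}\langle G-G(\tau_1),x'\rangle=D_\chi+D_y+D_\zeta,$$
with one term for each component. By (19), $D_\chi=\int_I|G_\chi-G_\chi(\tau_1)|\,\chi'\ge0$. Estimating $D_\zeta$ coordinate by coordinate gives
$$|D_\zeta|\le C_\eta\eta_2^2\sum_{k:\,I_k\cap I\ne\emptyset}K_k. \tag{27}$$
If $|u|\ge1$, then $G_y(\tau_1)\perp y(\tau_2)$, and (24) gives
$$D_y=\big(\tfrac32+O(\eta)\big)K(\tau_1)-\big(\tfrac12+O(\eta)\big)K(\tau_2)+O\Big(\int_IK\big(\tfrac1a+\Gamma\nu^2\big)\Big). \tag{28}$$
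We claim that, for some $c_4>0$,
$$D\ge\tfrac12D_\chi+c_4\min\{u^2,1\}\max\{K(\tau_1),K(\tau_2)\}. \tag{29}$$

*Case I: $|u|\le1$.* By (21), $M$, $V$ and $\nu$ vary on $I$ by a factor $1+O(\eta)$. Write $G_y-G_y(\tau_1)$ as the integral of $G_y'$, use (23), and change the variable to $\phi$. This gives
$$D_y=K(\tau_1)\Big(\int_0^u\langle\psi''_\phi-\psi''_0,\psi'_\phi\rangle\,d\phi+O(\eta)u^2\Big)=K(\tau_1)\Big(\tfrac12\|\psi'_u-\psi'_0\|^2+O(\eta)u^2\Big).$$
We have $\|\psi'_u-\psi'_0\|^2\gtrsim u^2$ for $|u|\le1$. By (26), $|D_\zeta|\le C_\eta\eta_2^2K(\tau_1)u^2$. So (29) holds for small $\eta$ and then small $\eta_2$.

*Case II: $|u|>1$ and $I$ is short.* The function $K$ varies on $I$ by a factor $1+O(\eta)$. By (22) and (28), $D_y=K(\tau_1)(1+O(\eta))$. The interval $I$ meets at most one $I_k$, and $|I_k|=o(a_k)$. Hence $|D_\zeta|\le C_\eta\eta_2^2K(\tau_1)$ by (27), and (29) follows.

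*Case III: $|u|>1$ and $I$ is not short.* Divide $I$ into short pieces, each with $\int1/a\ge\eta^2/2$. Let $S$ be the sum over the pieces of $\max K$. By (22), (27) and (28), $D_y+D_\zeta\ge-CS$ for small $\eta_2$. On the half of each piece that is farther from $\tau_1$, (19) gives $|G_\chi-G_\chi(\tau_1)|\gtrsim\eta^2av/\tau$. That piece therefore contributes to $D_\chi$ at least a constant times
$$\eta^4\epsilon a^2v/\tau^2=\eta^4\eta_1^{-2}K .$$
Thus $D_\chi\gtrsim\eta^4\eta_1^{-2}S$, and (29) holds for small $\eta_1$.

**Step 5: the objective.** Fix $\eta,\eta_1,\eta_2$; constants may now depend on them. Choose $r\ge2$ such that
$$(MV\omega)^r\lesssim K,\qquad\big(G_\chi(\infty)-G_\chi\big)^{r-2}\lesssim\frac\epsilon v. \tag{30}$$
Every large $r$ works. Indeed, $(MV\omega)^2=M\omega^2K$ and $\epsilon/v\gtrsim\epsilon a/M$, while $MV\omega$ and $G_\chi(\infty)-G_\chi$ decay polynomially by (15), (16) and (19). If $v=\epsilon$ and $M\omega^2$ is bounded, then $r=2$ works.

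By (23) and (26), the increment of $(G_y,G_\zeta)$ between $\tau_1$ and $\tau_2$ has norm $O(\min\{|u|,1\}\max_i(MV\omega)(\tau_i))$. By (30), its $r$-th power is at most a constant times the last term of (29).

Next, let $E=|G_\chi(\tau_2)-G_\chi(\tau_1)|$. By (19),
$$D_\chi\asymp\int_I|G_\chi-G_\chi(\tau_1)|\,\frac\epsilon v\,dG_\chi .$$
On the middle third of $G_\chi(I)$, both $|G_\chi-G_\chi(\tau_1)|$ and $G_\chi(\infty)-G_\chi$ are at least $E/3$. Hence $D_\chi\gtrsim E^r$ by (30).

We have shown that $D\gtrsim\|G(\tau_2)-G(\tau_1)\|^r$. Apply Lemma 2.3 to the family $\big(x(\tau),G(\tau),\int^\tau\langle G,x'\rangle\big)$. It gives a convex $f$ with the required smoothness and $\nabla f(x(\tau))=G(\tau)$. So $(x,\lambda)$ solves (2). Moreover $x\to0$ and $G\to(-\lambda^0(\infty),0,0)$. Therefore $\big(0,(\lambda^0(\infty),0)\big)\in\Omega$.

**Step 6: the size of the multiplier.** Integrating (25) gives, for $\tau\in I_k$,
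$$\lambda^k(\tau)+\kappa\int_{T_k}^\tau\epsilon\lambda^k=\sigma_k\Big(\Theta\zeta_k(\tau)+\int_{T_k}^\tau(\kappa-\Theta')\zeta_k\Big).$$
Evaluate this where $|\zeta_k|$ is largest. Since $\omega\le\epsilon$ and $1/\omega=o(M)$, we obtain
$$\frac{\epsilon_k}{\omega_k}\max_{I_k}|\lambda^k|\gtrsim\sigma_kM_k\max|\zeta_k| .$$
At a maximum point of $|h_k|$ we have $\zeta_k=h_k$, so $\max|\zeta_k|\gtrsim V_k/\omega_k$. Thus $\max_{I_k}|\lambda^k|\gtrsim W_k\sqrt{\omega_k/\epsilon_k}$. Since $\lambda^k(T_k)=0$, this proves (17). ∎

**Theorem 4.1.** Let the parameters satisfy Assumption 2.1. In each of the following cases there are a problem (1) with $\Omega\ne\emptyset$, compact $A$ and Hölder continuous $\nabla f$, and a solution of (2) defined for large $t$, with the stated property.

1. If $|p-q|<q+s-\mu$ and $\beta<p$, then $\limsup_{t\to\infty}t^{-\beta}\|\lambda(t)-\lambda_t\|>0$.
2. If $\beta=0$, then $\lambda(t)$ does not converge strongly.
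3. If $\beta>0$, then $\lambda(t)$ is unbounded.
4. If $s$ is sufficiently large in terms of $p,q,\mu$, then $\lambda(t)$ is unbounded and $\nabla f$ is Lipschitz continuous.

Consequently, every solution of (2) converges strongly to $(x^*,\lambda^*)$, for every problem with $\Omega\neq\emptyset$, if and only if $3q+s-3\mu-|p-q|<2$.

*Proof.* For parts 1–3 take $v=v^\sharp$ and put $\bar W=\frac M\tau\sqrt{\epsilon a}$. Then
$$W\lesssim\bar W,\qquad W_k\asymp\bar W_k,\qquad\frac{\bar W^2}{1+\epsilon\Gamma}=\frac{Q^2M^2}{\tau^2}\asymp t^{2\beta}.$$

For parts 1 and 2 take $\omega=\epsilon/(1+\epsilon\Gamma)=Q\sqrt{\epsilon/M}$. Then $W\omega\lesssim t^{\beta-p}$, so (16) holds. The right-hand side of (17) is $\asymp t(T_k)^\beta$, which proves part 2. By Lemma 2.1, $\lambda_\tau$ varies on $I_k$ by $O(1/(\omega_kT_k))=o(Q_kM_k/T_k)$. This proves part 1.

For part 3 take $\omega=\epsilon/(1+\epsilon\Gamma+\bar W)$. Then $W\omega\lesssim\epsilon$. Also $\sqrt{\epsilon/M}=o(\omega)$, because $Q\to\infty$ and $\bar W/\sqrt{\epsilon M}\le M/\tau\to0$. The right-hand side of (17) tends to infinity, since
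$$\frac{\bar W^2\omega}\epsilon\gtrsim\min\{t^{2\beta},\bar W\}\gtrsim t^\beta .$$

For part 4 take $v=\epsilon$ and $\omega=M^{-1/2}$, so that $W\omega=\epsilon a/\tau$. For large $s$ we have $Q\to\infty$, and (16) holds. The right-hand side of (17) is the value at $T_k$ of $(a/\tau)\sqrt\epsilon\,M^{1/4}$. The order of $(a/\tau)\sqrt\epsilon$ in $t$ does not depend on $s$, so this tends to infinity for large $s$.

The final statement follows from parts 2 and 3 and Theorem 3.1. ∎

**Example 4.1.** Let $q=\frac12$, $s=2.2$ and $m(t)=t^{-1/2}$, a mass that satisfies the assumptions of [10]. For $0<p<3.7$, strong convergence on all problems fails exactly when $0.3\le p\le0.7$. Thus either stronger or weaker regularization restores convergence. So does any lighter mass $t^{-\mu}$ with $\frac{17}{30}<\mu\le2.7$.

## 5 Conclusion

For power-law masses with $0\le\mu\le q+s$ and for $0<p<1+q+s$, the strong convergence theorem of Sun et al. extends exactly to the region $3q+s-3\mu-|p-q|<2$. The obstruction lies in the multiplier alone.

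The examples are infinite-dimensional, and their constraint operator has non-closed range. We have not determined the exact threshold for Lipschitz continuous gradients or for operators with closed range. The critical case $q=1$, studied for a related system in [6], is also not covered.
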